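# On the complexity of counting non-dominated spanning trees with imprecise weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edge weights of a graph are only known to lie in intervals, the minimum spanning tree gives way to a set of non-dominated trees. We ask when the size of this set can be obtained without listing it. The set depends on the intervals only through the order they define on the edges, and we classify the counting problem for every hereditary class of such orders. If the class excludes a member of one explicit family of orders, the number can be computed in polynomial time. Otherwise it is #P-hard, which is already the case when a single edge dominates a single other edge. If the class excludes a member of each of four further families, the number has a fully polynomial randomised approximation scheme. Otherwise it has none, unless counting independent sets in bipartite graphs has one.

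## 1 Introduction

Interval weights are a simple way to express partial knowledge in the minimum spanning tree problem. Yaman et al. [16] characterised the trees and the edges that are optimal for some choice of the weights. Davot et al. [7] studied the enumeration of these non-dominated trees, and their study was later extended to matroids [8].

The experiments in [7] produce millions of trees on graphs with ten vertices. They also compare the number of non-dominated trees with the size of an outer approximation, and both numbers are obtained by enumeration. The first number measures how much the intervals leave undecided, and one would like to know it before starting to list the trees. We therefore ask: *for which patterns of intervals can the non-dominated trees be counted, exactly or approximately, without being enumerated?*

Two cases are classical. If all the intervals share a value, every spanning tree is non-dominated and Kirchhoff's matrix-tree theorem applies. If the weights are precise, the minimum spanning trees are counted by a product of determinants [4,10]. The approximation scheme of Anari et al. [1] counts the bases of any matroid, but non-dominated trees do not in general form the bases of a matroid. To our knowledge, the complexity of counting them has not been studied.

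We answer the question for every class of interval patterns that is closed under deleting intervals (Theorem 2). One family of patterns is the only obstruction to exact counting, and four families are the only obstructions to approximate counting. The statements that these families are obstructions rest on standard complexity assumptions. The main step is an approximation scheme for all the instances that avoid a member of each of the four families. It combines a decomposition of interval orders with a product of matrices whose entries only need to be estimated additively.

Section 2 introduces the problem and states the classification. Section 3 expresses the number of trees as a matrix product. Sections 4 and 5 deal with exact and approximate counting, respectively.

## 2 Notations and problem description

### 2.1 Graph

Graphs are undirected and may have loops and parallel edges. Our hardness results hold even for simple graphs. The input graph $G$ is connected and has $n$ vertices and $m\ge 2$ edges. We identify a forest with its set of edges.

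**Closure.** Let $A\subseteq E(G)$. The *closure* $cl(A)$ is the set of edges whose ends are connected by $A$. The graph $G/A$ is obtained by identifying the vertices connected by $A$, so the edges of $cl(A)$ become loops. We write $\kappa(A)$ for the number of components of $(V(G),A)$, and $rk(A)=n-\kappa(A)$.

**Swap.** For a spanning tree $T$ and an edge $f\notin T$, the *path of $f$* is the path of $T$ between the ends of $f$. A *swap* replaces an edge of this path by $f$. We use two standard facts. A spanning tree is minimum if and only if no edge outside it is lighter than an edge of its path. If one weight changes, a minimum spanning tree can be made minimum again by at most one swap.

### 2.2 Imprecise weights and dominance orders

We follow the terminology of [7]. A function $\Omega$ gives each edge $e$ an interval $[\underline\omega_e,\overline\omega_e]$ with rational endpoints, and a *realization* picks a weight in each interval. A spanning tree is *dominated* if some other spanning tree is strictly lighter under every realization. The set of non-dominated spanning trees is denoted $\mathcal T(G,\Omega)$.

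An edge $f$ *dominates* an edge $e$ if $\overline\omega_f<\underline\omega_e$. This relation is an interval order on $E(G)$, which we call the *dominance order*. Two edges *meet* if neither dominates the other. The next lemma is essentially due to Yaman et al. [16].

**Lemma 1.** *For a spanning tree $T$, the following are equivalent: (i) $T\in\mathcal T(G,\Omega)$; (ii) no edge $f\notin T$ dominates an edge of its path; (iii) $T$ is minimum under some realization.*

*Proof.* If (ii) fails, the corresponding swap gives a tree that dominates $T$. If (ii) holds, then $T$ is minimum when its edges take their lower bounds and the other edges take their upper bounds. Finally, (iii) implies (i) by definition. □

Thus $\mathcal T(G,\Omega)$ depends on $\Omega$ only through the dominance order.

**Definition 1.** The *layered order* $\langle a_1,\dots,a_k;w\rangle$ consists of $k$ *layers* of sizes $a_1,\dots,a_k$ and of $w$ *free* elements. Each element of a layer dominates all the elements of the later layers, and there is no other dominance. We write $a^{(t)}$ for $t$ consecutive layers of size $a$, and we set

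$$Q^0_t=\langle 1,1;t\rangle,$$

$$Q^1_t=\langle t,t;t\rangle,\qquad Q^2_t=\langle t,1^{(t)};t\rangle,\qquad Q^3_t=\langle 1^{(t)},t;t\rangle,\qquad Q^4_t=\langle 2^{(t)};t\rangle .$$

An order *contains* another one if the latter can be obtained from it by deleting elements, up to isomorphism. A class $\mathcal O$ of interval orders is *hereditary* if every order contained in a member of $\mathcal O$ belongs to $\mathcal O$.

### 2.3 Counting problem

The problem $\#\mathrm{NDST}(\mathcal O)$ is to compute $|\mathcal T(G,\Omega)|$, given a pair $(G,\Omega)$ whose dominance order belongs to $\mathcal O$. There is no restriction on the graph.

A *fully polynomial randomised approximation scheme* (FPRAS) returns a value within relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and in $1/\varepsilon$. The problem #BIS is to count the independent sets of a bipartite graph. It is conjectured to have no FPRAS [11]. We rely on the following results.

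**Theorem 1 (known results).**

*(a) Counting the perfect matchings of a simple graph is #P-hard [15].*

*(b) There is $\delta>0$ such that, unless NP = RP, no randomised polynomial algorithm estimates the independence number of every $h$-vertex graph of maximum degree three within additive error $\delta h$ [2].*

*(c) If the function $H\mapsto\sum_{I\subseteq E(H)}4^{\kappa(I)}2^{|I|}$ has an FPRAS, then so does #BIS [11].*

*(d) If NP = RP, then every problem in #P has an FPRAS (see [9]).*

*(e) The number of bases of a matroid given by an independence oracle has an FPRAS. Moreover, a basis can be drawn within total variation distance $\xi$ of the uniform distribution, in time polynomial in the number of elements and in $\log(1/\xi)$ [1].*

We can now state our main result. Here #P-hardness is meant under Turing reductions.

**Theorem 2.** *Let $\mathcal O$ be a hereditary class of interval orders.*

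*(a) If $Q^0_t\notin\mathcal O$ for some $t$, then $\#\mathrm{NDST}(\mathcal O)$ can be solved in polynomial time. Otherwise it is #P-hard.*

*(b) If, for some $t$, none of $Q^1_t,Q^2_t,Q^3_t,Q^4_t$ belongs to $\mathcal O$, then $\#\mathrm{NDST}(\mathcal O)$ has an FPRAS. Otherwise it has no FPRAS unless #BIS has one.*

For $t\ge2$, each of $Q^1_t,\dots,Q^4_t$ contains $Q^0_t$. There are therefore three regimes, and each of them occurs.

- Suppose that every value lies in a bounded number of non-degenerate intervals. Then exact counting is polynomial.
- Suppose that all but $d$ intervals share a value, for a fixed $d\ge1$. Then exact counting is #P-hard, but there is an FPRAS. The same holds if some edges have distinct precise weights and the intervals of the other edges contain all these weights.
- Suppose that the allowed intervals are $[0,3]$, $[2,5]$ and $[4,7]$. Then every $Q^1_t$ occurs, and there is no FPRAS unless NP = RP (Theorem 5).

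## 3 Preliminary results

We first give the intervals a normal form. List the $2m$ endpoints in non-decreasing order, with lower endpoints first in case of a tie. Cut the list wherever an upper endpoint is immediately followed by a lower endpoint. This gives blocks numbered $1,\dots,r$, with $r\le m$. Each block is a non-empty run of lower endpoints followed by a non-empty run of upper endpoints. Let $\alpha(e)\le\beta(e)$ be the blocks of the two endpoints of $e$. Then

$$f\text{ dominates }e\iff\beta(f)<\alpha(e).\tag{1}$$

For every integer $i$, we set

$$L_i=\{e\mid\alpha(e)\le i\},\qquad U_i=\{e\mid\beta(e)\le i\},\qquad D_i=L_i\setminus U_i .$$

Notice that $D_0=D_r=\varnothing$. The next lemma holds for any integer-valued functions $\alpha\le\beta$ that satisfy (1).

**Lemma 2.** *A spanning tree $T$ is non-dominated if and only if $U_i\subseteq cl(T\cap L_i)$ for every $i$.*

*Proof.* The condition says that $f\in cl(T\cap L_{\beta(f)})$ for every edge $f$. This is automatic if $f\in T$. If $f\notin T$, it says that every edge $e$ of the path of $f$ has $\alpha(e)\le\beta(f)$. We conclude by (1) and Lemma 1. □

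**Corollary 1.** *Suppose that the dominance order is layered. A spanning tree is non-dominated if and only if it can be obtained as follows: choose a forest of free edges, and then add from each layer in turn a maximal set of edges that creates no cycle.*

*Proof.* Let $k$ be the number of layers. Apply Lemma 2 with $[\alpha,\beta]=[i,i]$ on layer $i$ and $[\alpha,\beta]=[0,k+1]$ on the free edges. □

Stretching and thickening edges are classical operations in counting reductions [12]. They act as follows on non-dominated trees.

**Lemma 3.** *Let $g$ be an edge. If $g$ is replaced by a path of $N$ edges with the interval of $g$, then each non-dominated tree corresponds to $N$ non-dominated trees if it avoids $g$, and to one otherwise. If $g$ is replaced by $N$ parallel copies, then each non-dominated tree corresponds to $N$ non-dominated trees if it contains $g$, and to one otherwise. No other non-dominated tree appears.*

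*Proof.* A spanning tree of the new graph omits at most one edge of the path, or contains at most one of the copies. It thus projects to a spanning tree of $G$, and the numbers of preimages are as stated. Condition (ii) of Lemma 1 compares the same pairs of intervals in both trees, apart from comparisons of the interval of $g$ with itself. □

We now cut a tree into pieces according to $\alpha$.

**Definition 2.** For $0\le i\le r$, the set of *states* at $i$ is $\mathcal F_i=\{cl(U_i\cup X)\mid X\subseteq D_i\}$. Let $a<b$, $F\in\mathcal F_a$ and $F'\in\mathcal F_b$. An *$(F,F')$-extension* is a set $A\subseteq L_b\setminus L_a$ such that

1. $A$ is a forest of $G/F$;
2. $U_i\subseteq cl(F\cup(A\cap L_i))$ for $a<i\le b$;
3. $cl(F\cup A)=F'$.

We denote by $M_{a,b}$ the matrix whose entry $M_{a,b}(F,F')$ is the number of $(F,F')$-extensions.

**Lemma 4.** *We have $M_{a,c}=M_{a,b}M_{b,c}$ for $a<b<c$. The only entry of $M_{0,r}$ is $|\mathcal T(G,\Omega)|$.*

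*Proof.* Let $A$ be an $(F,F'')$-extension from $a$ to $c$. Set $A_1=A\cap L_b$, $A_2=A\setminus L_b$ and $F'=cl(F\cup A_1)$. The set $F'$ is the closure of some $Y\subseteq L_b$, and it contains $U_b$ by condition 2. Hence $F'=cl(U_b\cup(Y\cap D_b))$, which belongs to $\mathcal F_b$.

The set $A$ is a forest of $G/F$ if and only if $A_1$ is a forest of $G/F$ and $A_2$ is a forest of $G/F'$. For $i>b$, we also have $cl(F\cup(A\cap L_i))=cl(F'\cup(A_2\cap L_i))$. So $A_1$ is an $(F,F')$-extension and $A_2$ is an $(F',F'')$-extension. The same two observations show that the union of any two such extensions is an $(F,F'')$-extension. This proves the product formula.

Finally, $\mathcal F_0=\{cl(\varnothing)\}$ and $\mathcal F_r=\{E(G)\}$. By Lemma 2, the extensions from $0$ to $r$ are the non-dominated trees. □

**Example.** Take the cycle $v_1v_2v_3v_4$ with the chord $e=v_1v_3$. Give $f=v_1v_4$ the interval $[0,3]$, give $e$ the interval $[4,7]$, and give the three other edges $[2,5]$. Then $r=2$. The five states at $1$ are the closures of $f$ together with nothing, with $v_1v_2$, with $v_2v_3$, with $v_3v_4$, and with all three. We get $M_{0,1}=(1,1,1,1,4)$ and $M_{1,2}=(0,1,1,0,1)^{\mathsf T}$. So six of the eight spanning trees are non-dominated.

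In this example, no non-dominated tree contains $e$ and avoids $f$, although $e$ is not dominated within the minimal cut-set $\{v_1v_2,e,v_3v_4\}$. The criterion of [7, Lemma 3(b)] for completing a partial solution therefore does not hold as stated. Our proofs use no result of [7].

## 4 Exact counting

### 4.1 A product of determinant matrices

The entries of $M_{i-1,i}$ are given by the matrix-tree theorem. For precise weights there is a single state at each $i$, and Algorithm 1 reduces to the formula of [4,10]. A sweep over the currently open intervals has also been used to count the linear extensions of interval orders [14].

**Algorithm 1: exact_count**

**Data:** An imprecise weighted graph $(G,\Omega)$.
**Result:** $|\mathcal T(G,\Omega)|$.

1. **forall** $1\le i\le r$, $F\in\mathcal F_{i-1}$ and $F'\in\mathcal F_i$ **do**
   - let $Y=F'\cap(L_i\setminus L_{i-1})$;
   - **if** $cl(F\cup Y)=F'$ **then** set $M_{i-1,i}(F,F')$ to the number of maximal forests of $Y$ in $G/F$, **else** set it to $0$.
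2. **return** $M_{0,1}M_{1,2}\cdots M_{r-1,r}$.

**Theorem 3.** *Algorithm 1 returns $|\mathcal T(G,\Omega)|$. If the dominance order does not contain $Q^0_t$, its running time is $4^t$ times a polynomial in the input size.*

*Proof.* For an extension from $i-1$ to $i$, condition 2 follows from condition 3, since $U_i\subseteq F'$. Conditions 1 and 3 say that $cl(F\cup Y)=F'$ and that $A$ is a maximal forest of $Y$ in $G/F$. These forests are counted by one determinant per component. Lemma 4 then gives the output.

For $0<i<r$, take edges $f$ and $e$ with $\beta(f)=i$ and $\alpha(e)=i+1$. Then $f$ dominates $e$, while the edges of $D_i$ meet $f$, $e$ and one another. Hence $|D_i|<t$, and every matrix has fewer than $4^t$ entries. □

### 4.2 A single dominating pair

Let $x,x',y,y'$ be four distinct vertices of a graph $K$. We denote by $\varphi(K)$ the number of spanning forests with two components, one containing $x,x'$ and the other containing $y,y'$. The all-minors matrix-tree theorem [5] gives the difference between this number and the one with $x'$ and $y'$ exchanged. Kenyon and Wilson [13] compute the individual numbers in certain planar settings. We shall see that a single dominating pair requires their sum.

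We first compute $\varphi$ on complete graphs. Give each vertex a positive integer *mass*, and join any two vertices by as many parallel edges as the product of their masses. Suppose that there are $N$ vertices and that the total mass is $\sigma$. By the weighted form of Cayley's formula [6], the number of spanning trees is $\sigma^{N-2}$ times the product of the masses.

**Lemma 5.** *Let $K$ be such a graph, in which $x$ has mass $p$, the vertices $x',y,y'$ have mass $1$, and the $k$ other vertices have masses $n_1,\dots,n_k$. Let $e_j$ be the $j$-th elementary symmetric polynomial in $n_1,\dots,n_k$. Then*

$$\varphi(K)=p\,n_1\cdots n_k\sum_{j=0}^k j!\,e_j\,\sigma^{k-j}.$$

*Proof.* A forest counted by $\varphi$ contains a path from $x$ to $x'$ and a disjoint path from $y$ to $y'$. Let $J$ index the inner vertices of these paths, and let $j=|J|$. There are $(j+1)!$ ways to choose the two sequences of vertices, and then $p\prod_{i\in J}n_i^2$ ways to choose the edges.

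Merge both paths into one vertex, of mass $\sigma_J=\sigma-\sum_{i\notin J}n_i$. The rest of the forest is an arbitrary spanning tree of the resulting graph. There are $\sigma_J\,\sigma^{k-j-1}\prod_{i\notin J}n_i$ such trees. Moreover,

$$\sum_{|J|=j}\sigma_J\prod_{i\in J}n_i=\sigma e_j-(j+1)e_{j+1},$$

with $e_{k+1}=0$. Therefore

$$\varphi(K)=p\,n_1\cdots n_k\sum_{j=0}^k(j+1)!\,\bigl(\sigma e_j-(j+1)e_{j+1}\bigr)\,\sigma^{k-j-1}.$$

In this sum, the coefficient of $e_j\sigma^{k-j}$ is $(j+1)!-j\cdot j!=j!$. □

**Theorem 4.** *Computing $|\mathcal T(G,\Omega)|$ is #P-hard on simple graphs in which exactly one pair of edges is in the dominance relation.*

*Proof.* Let $H$ be a simple graph with $2k$ vertices. We count its perfect matchings. Let $K_{p,q}$ be the complete graph on $V(H)\cup\{x,x',y,y'\}$ in which $x$ has mass $p$ and all other vertices have mass $1$, with $q$ additional parallel copies of each edge of $H$.

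*From trees to $\varphi$.* Add to $K_{p,q}$ an edge $f=xy$ with interval $[0,3]$ and an edge $e=x'y'$ with interval $[4,7]$. Give all other edges the interval $[2,5]$. By Lemma 1, a tree $T$ is dominated if and only if $f\notin T$ and $e$ lies on the path of $f$. Equivalently, $T$ consists of $e$ and a two-component spanning forest of $K_{p,q}$ that separates $x$ from $y$ and $x'$ from $y'$. Since $x'$ and $y'$ are symmetric in $K_{p,q}$, there are $2\varphi(K_{p,q})$ dominated trees.

To obtain a simple graph, subdivide every edge once. One half of $f$ and one half of $e$ keep their intervals, and all the other halves get $[2,5]$. Let $\nu$ be the number of edges outside a spanning tree. Each spanning tree lifts to $2^\nu$ spanning trees. A lift is dominated exactly when the original tree is dominated and the lift omits the half of $f$ with interval $[0,3]$. So there are now $2^\nu\varphi(K_{p,q})$ dominated trees. The total number of spanning trees is a determinant, so one oracle call gives $\varphi(K_{p,q})$.

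*From $\varphi$ to matchings.* Group the forests counted by $\varphi(K_{p,q})$ according to the forest $I$ of $H$ whose additional copies they use. Contracting $I$ and deleting the other additional copies gives a graph as in Lemma 5. Its masses $n_i(I)$ are the sizes of the components of $I$, and $\sigma=p+3+2k$. Hence

$$\frac{\varphi(K_{p,q})}{p}=\sum_{I}q^{|I|}\prod_i n_i(I)\sum_{j=0}^{\kappa(I)}j!\,e_j(I)\,\sigma^{\kappa(I)-j}.$$

This is a polynomial of degree at most $2k$ in each of $q$ and $\sigma$. We recover it by interpolation from its values for $1\le p,q\le 2k+1$. A forest with $k$ edges has $k$ components, so the coefficient of $q^k\sigma^{k-j}$ is $j!\,a_j$, where

$$a_j=\sum_{|I|=k}e_j(I)\prod_i n_i(I).$$

We can thus compute

$$\sum_{j=0}^k(-1)^{k-j}a_j=\sum_{|I|=k}\ \prod_{i=1}^k n_i(I)\bigl(n_i(I)-1\bigr).$$

A term on the right is non-zero only if all $k$ components have at least two vertices, that is, only if $I$ is a perfect matching. In that case it equals $2^k$. We conclude by Theorem 1(a). □

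## 5 Approximate counting

### 5.1 The four obstructions

One construction handles the first three families.

**Theorem 5.** *There is a constant $\gamma>1$ with the following property. Let $j\in\{1,2,3\}$. Unless NP = RP, no randomised polynomial algorithm approximates $|\mathcal T(G,\Omega)|$ within a factor $\gamma^m$ on all simple graphs whose dominance order is contained in some $Q^j_t$.*

*Proof.* Let $H$ have $h$ vertices, $k$ edges, maximum degree three and independence number $\iota$. We build a graph $G_0$ with a central vertex $z$.

- For each $v\in V(H)$, we add a cycle $z\,v_0\,v_1\,v_2\,v_3$. The edge $f_v=zv_0$ is *low*, and the four other edges are free.
- For each $uv\in E(H)$, we add a *high* edge between one of $u_1,u_2,u_3$ and one of $v_1,v_2,v_3$, in such a way that the high edges form a matching.

Every low edge dominates every high edge, and the free edges meet all edges. The low edges form a chain if $j=3$ and an antichain otherwise. The high edges form a chain if $j=2$ and an antichain otherwise.

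For a spanning tree $T$, let $s_1(T)$ be the number of low edges outside $T$, and let $s_2(T)$ be the number of high edges in $T$. We claim that the maximum of $s=s_1+s_2$ over the non-dominated trees is $k+\iota$.

Let $T$ be non-dominated, and let $I=\{v\mid f_v\notin T\}$. For $v\in I$, the path of $f_v$ has no high edge, so it consists of the four free edges of the cycle of $v$. If $u,v\in I$ are adjacent, the high edge of $uv$ would close a cycle with these paths, so it is not in $T$. Hence $s(T)\le|I|+k-|E(H[I])|\le k+\iota$.

Conversely, let $I$ be a maximum independent set. Take the free edges of the cycles of the vertices in $I$, the edges $f_v$ with $v\notin I$, and all the high edges. This is a forest, since every high edge has an end that is incident with no other chosen edge. Extend it to a spanning tree $T$. The edges outside $T$ are free edges and the edges $f_v$ with $v\in I$, and the paths of the latter consist of free edges. So $T$ is non-dominated and $s(T)=k+\iota$. This proves the claim.

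We now amplify $s$ with Lemma 3. Fix an integer $N\ge2$. A spanning tree of $G_0$ has $4h$ edges. It therefore contains $3h+s_1-s_2$ free edges and omits $h-s_1+s_2$ of them.

- If $j\in\{1,2\}$, replace each free edge by a path of $N$ edges and each low edge by a path of $N^2$ edges. A non-dominated tree now counts $N^{h-s_1+s_2}N^{2s_1}=N^{h+s}$ times.
- If $j=3$, replace each free edge by $2N$ parallel copies and each high edge by $2N^2$ parallel copies, and then subdivide each copy once. A free edge contributes a factor $N4^N$ if it is in the tree and $4^N$ otherwise. The same holds for a high edge with $N^2$ in place of $N$. A non-dominated tree now counts $N^{3h+s_1-s_2}N^{2s_2}=N^{3h+s}$ times, up to a known common factor.

In both cases we get a simple graph with $m\le23N^2h$ edges, whose dominance order is contained in $Q^j_m$. Up to a known factor, its number of non-dominated trees is $\sum_T N^{s(T)}$, where $T$ ranges over the non-dominated trees of $G_0$. Since $G_0$ has at most $7h$ edges, this sum lies between $N^{k+\iota}$ and $2^{7h}N^{k+\iota}$.

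Set $\gamma=2^{1/N^2}$, so that $\gamma^m\le2^{23h}$. An estimate within a factor $\gamma^m$ then gives $\iota$ within additive error $30h/\log_2N$. For a sufficiently large constant $N$, this contradicts Theorem 1(b). □

The last family encodes the four-state Potts model.

**Theorem 6.** *If $|\mathcal T(G,\Omega)|$ has an FPRAS on simple graphs whose dominance order is contained in some $Q^4_t$, then #BIS has an FPRAS.*

*Proof.* Let $H$ be an instance of the problem in Theorem 1(c). We may assume that $H$ is connected and loopless, since the function is multiplicative over components and each loop contributes a factor $3$. Number the edges of $H$ from $1$ to $k$.

The graph $G$ contains the vertices of $H$. For the $i$-th edge $uv$ of $H$, it has four new vertices $u_i,v_i,w_i,w_i'$ and the following edges:

- a free edge $uu_i$;
- the edges $u_iv_i$ and $v_iv$, which form layer $i$;
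- the edges $uw_i$ and $uw'_i$, which form layer $k+2i-1$;
- the edges $w_iv$ and $w'_iv$, which form layer $k+2i$.

The graph $G$ is simple, and its dominance order is contained in $Q^4_{3k}$.

We count with Corollary 1. The free edges form a forest, so we first choose an arbitrary set of them, which we identify with a set $I\subseteq E(H)$. For $i\le k$, layer $i$ offers two choices if the $i$-th edge belongs to $I$ and closes a cycle with earlier edges of $I$. It offers one choice otherwise. These layers contribute $2^{|I|-|V(H)|+\kappa(I)}$. After them, two vertices of $H$ are connected exactly when they are connected by $I$.

Layer $k+2i-1$ offers one choice. Layer $k+2i$ offers two choices if $u$ and $v$ are not yet connected, and one otherwise. The first case occurs $\kappa(I)-1$ times, and the process always ends with a spanning tree. Hence

$$|\mathcal T(G,\Omega)|=2^{-|V(H)|-1}\sum_{I\subseteq E(H)}4^{\kappa(I)}2^{|I|},$$

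and Theorem 1(c) applies. □

### 5.2 Orders without the obstructions

In Sections 5.2 and 5.3, we fix $t\ge2$ and assume that the dominance order contains none of $Q^1_t,\dots,Q^4_t$. We set $K=t^2+2t$.

**Definition 3.** An index $i\in\{0,\dots,r\}$ is a *bottleneck* if $|D_i|\le K$.

In particular, $0$ and $r$ are bottlenecks. We show that, between two consecutive bottlenecks, the order is almost a chain together with free elements.

**Lemma 6.** *Let $a<b$ be consecutive bottlenecks, and let $S=L_b\setminus L_a$. We can find in polynomial time a set $Z\subseteq S$ with $|Z|\le6t^2$ such that the order on $S\setminus Z$ has the form $\langle1^{(k)};w\rangle$, with $k,w\ge0$.*

*Proof.* We identify each edge with its interval $[\alpha,\beta]$. If $b=a+1$, all the edges of $S$ contain $b$, and we take $Z=\varnothing$.

Otherwise, choose $c\in\{a+1,\dots,b\}$ contained in as many edges of $G$ as possible, and let $X$ be the set of these edges. Then $|X|\ge|D_{a+1}|>K\ge3t$. Let $p$ and $q$ be the $t$-th smallest and the $t$-th largest values of $\beta$ on $X$. Let $q'$ and $p'$ be the $t$-th smallest and the $t$-th largest values of $\alpha$ on $X$. We have $q'\le p'\le c\le p\le q$.

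*Step 1: fewer than $t^2$ edges $e$ satisfy $p<\alpha(e)\le q$.* Otherwise, $t$ of them form a chain or an antichain. The $t$ edges of $X$ with smallest $\beta$ form an antichain and dominate these $t$ edges. The $t$ edges of $X$ with largest $\beta$ meet one another and all the edges of the two previous sets. We obtain $Q^1_t$ or $Q^2_t$, a contradiction.

Symmetrically, since $Q^1_t$ and $Q^3_t$ are excluded, fewer than $t^2$ edges $f$ satisfy $q'\le\beta(f)<p'$.

*Step 2: $q\ge b$ and $q'\le a+1$.* Suppose that $q<b$, so that $a<c\le p\le q<b$. All but at most $t-1$ edges of $X$ contain $p$. By the choice of $c$, at most $t-1$ edges outside $X$ contain $p$. Now each edge of $D_q$ is of one of three kinds:

- it belongs to $X$ and has $\beta>q$, which holds for at most $t-1$ edges;
- it lies outside $X$ and has $\alpha\le p$, so that it contains $p$, which holds for at most $t-1$ edges;
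- it has $p<\alpha\le q$, which holds for fewer than $t^2$ edges.

Thus $|D_q|\le K$, and $q$ is a bottleneck strictly between $a$ and $b$. This is a contradiction. Symmetrically, if $q'>a+1$, then $q'-1$ is a bottleneck strictly between $a$ and $b$.

Every edge of $S$ has $\alpha\le b\le q$ and $\beta\ge a+1\ge q'$. By Step 1, fewer than $2t^2$ edges of $S$ are therefore disjoint from $[p',p]$. We put them in $Z$.

*Step 3: the other edges.* Let $W$ be the set of edges of $X$ that contain $[p',p]$. Then $|W|\ge|X|-2(t-1)\ge t$. Let $Y$ be the set of edges of $S\setminus W$ that intersect $[p',p]$. Each edge of $W$ meets every edge of $W\cup Y$.

Let $Y'\subseteq Y$ be a non-empty antichain. The edges of $Y'\cup W$ pairwise intersect, so they all contain the largest of their values of $\alpha$. This value lies in $\{a+1,\dots,b\}$. By the choice of $c$, we get $|Y'|\le|X|-|W|<2t$.

Take a maximal family of disjoint pairs of edges of $Y$ such that the two edges of each pair meet. The union of each pair is an interval, and every point lies in fewer than $2t$ of these unions. The unions can therefore be partitioned into fewer than $2t$ families of pairwise disjoint intervals. Each family has fewer than $t$ members, since $t$ of its pairs and $t$ edges of $W$ would form $Q^4_t$. So the pairs cover fewer than $4t^2$ edges, which we add to $Z$.

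By maximality, the remaining edges of $Y$ form a chain. The other edges of $S\setminus Z$ belong to $W$, so they are free in $S\setminus Z$. All these steps take polynomial time. □

### 5.3 The approximation scheme

We first treat the orders given by Lemma 6.

**Lemma 7.** *For dominance orders of the form $\langle1^{(k)};w\rangle$, the number of non-dominated trees has an FPRAS. Moreover, such a tree can be drawn within total variation distance $\xi$ of the uniform distribution, in time polynomial in the input size and in $1/\xi$.*

*Proof.* Let $P$ be the chain and $W$ the set of free edges. By Corollary 1, a non-dominated tree is determined by its set $I$ of free edges. The sets $I$ that occur are the forests of $W$ with $rk(I\cup P)=n-1$.

For $n-1-rk(P)\le j\le rk(W)$, the function

$$X\mapsto\min\{rk(X),\ rk(X\cup P)+j-(n-1)\}$$

is the rank function of a matroid on $W$. Indeed, it is a Higgs lift of the graphic matroid with $P$ contracted towards the graphic matroid with $P$ deleted (see [3]). Its bases are exactly the sets $I$ above with $|I|=j$.

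We apply Theorem 1(e) for each $j$ and add the estimates. To draw a tree, we choose $j$ with probability proportional to its estimate, draw a basis, and complete it along $P$. □

We cannot apply Lemma 7 directly to an entry $M_{a,b}(F,F')$, which prescribes the connections made by an extension. Instead, we compare all the entries with one of them. Let $\overline L_i=cl(L_i)$, which is the largest state at $i$. We call an $(\overline L_a,\overline L_b)$-extension *full*, and we let $\mu_{a,b}$ be the number of full extensions from $a$ to $b$. We also set $\Lambda=(m+1)^{2K}$.

**Lemma 8.** *Let $a<b$ be bottlenecks, not necessarily consecutive. For all $F\in\mathcal F_a$ and $F'\in\mathcal F_b$, there is a function $\chi_{F,F'}$ on sets of edges with the following properties. It takes values in $\{0,\dots,\Lambda\}$, it vanishes outside the full extensions, it can be computed in time $m^{O(K)}$, and*

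$$M_{a,b}(F,F')=\sum_B\chi_{F,F'}(B).$$

*In particular, $M_{a,b}(F,F')\le\Lambda\,\mu_{a,b}$.*

*Proof.* Let $A$ be an $(F,F')$-extension. Scan the edges of $A$ by non-decreasing $\alpha$, and then the edges of $D_b\setminus L_a$, with ties broken by a fixed numbering. Keep each edge that creates no cycle in $G/L_a$ with the edges already kept. Let $A^*$ be the resulting forest.

For $a<i\le b$, the set $cl(L_a\cup(A^*\cap L_i))$ contains $F$ and $A\cap L_i$, so it contains $U_i$. Moreover, $cl(L_a\cup A^*)$ contains $U_b$ and $D_b$, so it equals $\overline L_b$. Thus $A^*$ is a full extension.

The graph $G/L_a$ is obtained from $G/F$ by contracting the edges of $D_a$. So at most $K$ edges of $A$ are discarded. At most $K$ edges of $D_b$ are added. Hence $A$ and $A^*$ differ in at most $2K$ edges.

Let $\chi_{F,F'}(B)$ be the number of $(F,F')$-extensions $A$ with $A^*=B$. It can be computed by testing the at most $\Lambda$ sets that differ from $B$ in at most $2K$ edges. □

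**Lemma 9.** *Let $a<b$ be consecutive bottlenecks and let $0<\eta<1$. With probability at least $1-1/(4m)$, we can estimate all the entries of $M_{a,b}$ within additive error $\eta\,\mu_{a,b}$, in time polynomial in $m^{t^2}$ and $1/\eta$.*

*Proof.* Let $G'$ be the subgraph of $G/L_a$ formed by the edges of $L_b\setminus L_a$, with the intervals $[\alpha,\beta]$. We make $G'$ connected by identifying one vertex from each component, which does not change its forests. By Lemma 2, the full extensions are exactly the non-dominated spanning trees of $G'$.

Take $Z$ from Lemma 6, and enlarge the interval of each edge of $Z$ so that it contains all the intervals. Let $\mathcal S$ be the new set of non-dominated trees of $G'$. It contains all the full extensions, and Lemma 7 applies to it.

We bound the size of $\mathcal S$. By Lemma 1, a tree of $\mathcal S$ is minimum under some realization of the enlarged intervals. Move the weights of $Z$ back into their original intervals one at a time, and restore minimality by at most one swap each time. We reach a full extension after at most $6t^2$ swaps. At most $m^2$ trees are within one swap of a given tree, so

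$$|\mathcal S|\le m^{12t^2}\mu_{a,b}.$$

By Lemma 8, $M_{a,b}(F,F')$ is $|\mathcal S|$ times the mean of $\chi_{F,F'}$ over $\mathcal S$. Let $\xi=\eta/(2\Lambda m^{12t^2})$. With Lemma 7, we estimate $|\mathcal S|$ within relative error $\xi$, and we draw independent trees within total variation distance $\xi/2$ of the uniform distribution. By Hoeffding's inequality, $O(\xi^{-2}\log(4^Km))$ trees suffice to estimate all the means within additive error $\xi\Lambda$. The required success probability is obtained by the usual repetition.

The product of the two estimates has additive error at most $2\xi\Lambda|\mathcal S|\le\eta\,\mu_{a,b}$. □

It remains to show that these additive errors give a small relative error in the product.

**Algorithm 2: approximate_count**

**Data:** An imprecise weighted graph $(G,\Omega)$, the integer $t$, and $0<\varepsilon<1$.
**Result:** An estimate of $|\mathcal T(G,\Omega)|$.

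1. Compute the bottlenecks $0=a_0<a_1<\dots<a_\rho=r$.
2. Set $\eta=\varepsilon/(2m\,4^K\Lambda^2)$.
3. **forall** $1\le j\le\rho$ **do** compute an estimate $\widehat M_j$ of $M_{a_{j-1},a_j}$ by Lemma 9.
4. **return** $\widehat M_1\widehat M_2\cdots\widehat M_\rho$.

**Theorem 7.** *Suppose that the dominance order contains none of $Q^1_t,\dots,Q^4_t$. With probability at least $3/4$, Algorithm 2 returns $|\mathcal T(G,\Omega)|$ within relative error $\varepsilon$. Once the endpoints are sorted, its running time is polynomial in $m^{t^2}$ and $1/\varepsilon$.*

*Proof.* The running time follows from Lemma 9. Since $\rho\le m$, all the estimates of that lemma succeed with probability at least $3/4$. We assume that they do.

Write $\widehat M_j=M_{a_{j-1},a_j}+\Delta_j$ and expand the product. By Lemma 4, the term without any $\Delta_j$ is $|\mathcal T(G,\Omega)|$.

Consider a term with $h\ge1$ factors $\Delta_j$. By Lemma 4, each maximal run of the other factors is a single matrix $M_{a,b}$, where $a$ and $b$ are bottlenecks. There are at most $h+1$ such runs, and Lemma 8 bounds their entries by $\Lambda\mu_{a,b}$. The entries of $\Delta_j$ are at most $\eta\mu_{a_{j-1},a_j}$ in absolute value.

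The term is now a product of at most $2h+1$ matrices, each with at most $2^K$ rows and columns. Its absolute value is therefore at most

$$4^{Kh}\,\Lambda^{h+1}\,\eta^h\prod\mu_{a,b},$$

where the product runs over the consecutive parts of a subdivision of $[0,r]$. This product is one of the non-negative terms in the corresponding factorisation of $M_{0,r}$, so it is at most $|\mathcal T(G,\Omega)|$.

Since $\Lambda^{h+1}\le\Lambda^{2h}$, the term is at most $(\varepsilon/2m)^h|\mathcal T(G,\Omega)|$ in absolute value. Summing over all terms, the relative error is at most

$$\Bigl(1+\frac{\varepsilon}{2m}\Bigr)^{m}-1\le \exp(\varepsilon/2)-1\le\varepsilon. \qquad\square$$

We can now complete the classification.

*Proof of Theorem 2.* For (a), if $Q^0_t\notin\mathcal O$, then no member of $\mathcal O$ contains $Q^0_t$, and Theorem 3 applies. Otherwise, $\mathcal O$ includes every order with exactly one dominating pair, and Theorem 4 applies.

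For (b), note that $Q^j_{t+1}$ contains $Q^j_t$. If the four orders are excluded for some $t$, we may thus assume $t\ge2$, and Theorem 7 gives an FPRAS. Otherwise, there is $j\in\{1,2,3,4\}$ such that $Q^j_t\in\mathcal O$ for infinitely many $t$, and hence for all $t$. If $j=4$, we apply Theorem 6. If $j\le3$, an FPRAS would imply NP = RP by Theorem 5, and #BIS would then have an FPRAS by Theorem 1(d). □

## 6 Conclusions

We have classified exact and approximate counting of non-dominated spanning trees over all hereditary classes of dominance orders. Exact counting is polynomial when only boundedly many intervals meet both edges of a dominating pair, and it is #P-hard for every other hereditary class. Approximate counting remains possible well beyond this point. Provided that #BIS has no FPRAS, it fails exactly for the classes that include one of the four families $Q^1,\dots,Q^4$.

We leave three questions open. The first is whether approximation is NP-hard for the family $Q^4$, as it is for the other three. The second is whether the exponent in the running time of Algorithm 2 can be made independent of $t$. The third is how the classification changes when the graph is also restricted, for instance to be planar.
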